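\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\real}{\mathbb{R}}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\ind}{\mathcal{I}}
\newcommand{\var}{\mathrm{var}}

\title{Supervised embedding by distances:\\ lower bounds for neighbour, pair and triplet losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo (2026) gave conditions under which supervised Laplacian embedding recovers the minimal sufficient predictor, and suggested that supervised t-SNE and UMAP might be justified similarly. We show that, at the population level and for unrestricted nonlinear reductions, no bounded similarity measure gives these methods such a guarantee. For every such measure and every response law with at least three values, we construct one model at which all criteria consisting of a similarity-weighted attraction and a concave penalty on the law of pairwise distances fail, in every embedding dimension. Its minimal sufficient predictor takes at most three values. We then ask how many observations a distance-based loss must compare at a time. For a categorical response the answer is exactly four, among continuous losses that do not oscillate at distance zero, are not tuned to the response law, and are minimised over embeddings of bounded diameter. A loss attaining this number reproduces supervised Laplacian embedding. Two further lower bounds permit tuning to the response law; the case of a general tuned triplet loss remains open.
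\end{abstract}

\section{Introduction}\label{sec:intro}

A supervised embedding replaces a predictor $X$ by $U=\phi(X)\in\real^d$, chosen so that observations with similar responses lie close together. Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, and write $U_i=\phi(X_i)$ and $r_{ij}=\|U_i-U_j\|$. Let $w$ be a similarity measure of responses and $w^c$ its doubly centred version. The supervised Laplacian embedding of Luo \cite{luo} solves
\begin{equation}\label{eq:sle}
\min_\phi E\{w^c(Y_1,Y_2)\,r_{12}^2\}\quad\mbox{subject to } E(U)=0,\ \var(U)=I_d .
\end{equation}
Its benchmark comes from sufficient dimension reduction (SDR). The central $\sigma$-field is the smallest sub-$\sigma$-field of $\sigma(X)$ given which $X$ and $Y$ are independent \cite{lee}. We write $T=f_0(X)$ for a generator of it. The key assumption in \cite{luo} is the following.

\medskip\noindent
(C1) $E\{\eta(Y_1)\eta(Y_2)w(Y_1,Y_2)\}>0$ for each nonzero, centred, square-integrable $\eta(Y)$.
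\medskip

\noindent
Under (C1) and conditions on the model, the solution of (\ref{eq:sle}) is unique up to an orthogonal map and is an invertible transformation of $T$ \cite[Theorems 1 and 2]{luo}.

Section 4 of \cite{luo} proposes extending this theory to supervised versions of t-SNE \cite{tsne}, UMAP \cite{umap} and related methods, which replace the constraint in (\ref{eq:sle}) by repulsion between points. One might hope that a suitable analogue of (C1) is all that is needed. The next example shows the difficulty.

\begin{example}\label{ex:reg}
Let $X$ be a standard normal vector and $\varepsilon$ an independent $N(0,1)$ error. Put
\[
T=\mathrm{sign}(X^{(1)})\,\ind(|X^{(1)}|>1),\qquad Y=T+(3-2|T|)\,\varepsilon ,
\]
where $\ind$ is the indicator function. Take a Gaussian similarity measure with any bandwidth. Then (\ref{eq:sle}) with $d=2$ recovers $T$. By contrast, for every $d$, each minimiser of supervised t-SNE or UMAP either depends on the irrelevant part of $X$ or sends $T=1$ and $T=-1$ to the same point.
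\end{example}

In this paper, we show that neither the similarity measure nor the repulsion can be redesigned to remove such failures. For each bounded $w$ and each response law with at least three values, a single model defeats every attraction combined with a concave penalty on the law of $r_{12}$. We also show that comparing three observations does not help, for embeddings of bounded diameter and under a mild regularity condition. This holds for arbitrary triplet losses fixed in advance. When the response has at least three values, it also holds for response-free triplet penalties combined with a similarity measure tuned to the response law. Four observations suffice, and the resulting method is (\ref{eq:sle}) up to scaling of the coordinates. In this sense supervised Laplacian embedding cannot be simplified further.

Several earlier results are related. Murray and Pickarski \cite{mp} relaxed pairwise embedding problems by letting the mass at a point split, a device we use throughout. They proved that optimal embeddings are deterministic when the cost between a point and itself is uniquely minimised at distance zero. That result limits dependence on noise, but does not address sufficiency. Levi et al.\ \cite{levi} proved that the triplet and margin losses collapse each class under a symmetric label noise model. Limitations of t-SNE for unlabelled data are studied in \cite{lm,calder}. Counting the observations that a loss needs is an idea of Casalaina-Martin et al.\ \cite{cm}, whose observations share one distribution and are scored against one report. Here each observation has its own conditional law, and the loss sees only the distances between reports. To our knowledge, lower bounds for recovering the central $\sigma$-field over whole classes of distance-based criteria are new.

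Section \ref{sec:setup} defines the models and effectiveness. Section \ref{sec:ne} treats neighbour embedding, and Section \ref{sec:three} treats losses on at most three observations. Section \ref{sec:four} gives the matching upper bounds. Section \ref{sec:sne} shows that, for t-SNE and its Gaussian version, failure is widespread. Proofs are collected in the Supplementary Material at the end.

All results concern global minimisers at the population level, with $\phi$ ranging over measurable maps; linear reductions are not considered. The response is categorical or Euclidean, with law $\pi$. The law of $X$ has no atoms. A similarity measure is any bounded, measurable, symmetric function of two responses, and we write $w_{ij}=w(Y_i,Y_j)$. Null sets are ignored.

\section{Models and effectiveness}\label{sec:setup}

A criterion $J(U)$ is \emph{effective} at a model if it has a minimiser with finite value and every minimiser is an invertible transformation of $T$. Uniqueness of a minimiser always means uniqueness up to an isometry of $\real^d$. It is not part of effectiveness, and is assumed only where stated.

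Our lower bounds use very simple models. In the \emph{$k$-valued model} $(p_1,P_1),\ldots,(p_k,P_k)$, the range of $X$ is divided into $k$ cells with probabilities $p_i>0$, and the conditional law of $Y$ on cell $i$ is $P_i$. The $P_i$ are distinct, so $T$ is the index of the cell. The case $k=1$ is independence. Since $X$ has no atoms, any cell can be split in any proportions, and such a split is pure noise.

For finite signed measures, put
\[
W(P,Q)=\iint w(y,y^*)\,P(dy)\,Q(dy^*),\qquad W_{ij}=W(P_i,P_j).
\]
Let $\Hs$ be the space of signed measures with total mass zero and a bounded density with respect to $\pi$. Let $\|h\|_\infty$ be the essential supremum of the absolute density. We say that $\pi$ has at least three values if it is not concentrated on two points, so that $\dim\Hs\ge2$. For $h,g\in\Hs$ such that the measures below are nonnegative, the model
\begin{equation}\label{eq:model}
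\Ms(h,g):\qquad (1/6,\ \pi+2h+g),\quad (1/6,\ \pi+2h-g),\quad (2/3,\ \pi-h)
\end{equation}
has response law $\pi$. The signal $h$ separates the third cell from the others, and $g$ separates the first two.

\section{Ineffectiveness of supervised neighbour embedding}\label{sec:ne}

Let $\Lambda_U$ be the law of $r_{12}$. Consider
\begin{equation}\label{eq:ne}
J(U)=E\{w_{12}\,a(r_{12})\}+\Psi(\Lambda_U),\qquad a(0)=0<a(r)\ \mbox{ for } r>0,
\end{equation}
where $\Psi$ takes values in $(-\infty,\infty]$. Neither $a$ nor $\Psi$ has to be continuous. Up to additive constants, (\ref{eq:ne}) includes the fully supervised versions of the following methods. Here $k(r)=1/(1+r^2)$, the offset $\epsilon>0$ keeps the UMAP loss finite, and $w$ is scaled to have mean one in the first two rows.

\begin{center}
\begin{tabular}{lll}
\hline
Method & $a(r)$ & $\Psi(\Lambda)$\\ \hline
symmetric SNE \cite{sne,tsne} & $r^2$ & $\log\int e^{-r^2}d\Lambda$\\
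t-SNE \cite{tsne} & $-\log k$ & $\log\int k\,d\Lambda$\\
UMAP \cite{umap} & $\log\{(1+\epsilon-k)/(\epsilon k)\}$ & $-\int\log(1+\epsilon-k)\,d\Lambda$\\
elastic embedding \cite{ee} & $r^2$ & $\lambda\int e^{-r^2}d\Lambda$\\
contrastive loss \cite{hadsell} & $r^2+1-(1-r)_+^2$ & $\int(1-r)_+^2\,d\Lambda$\\
metric scaling, dissimilarity $-w/2$ & $r$ & $\int r^2d\Lambda$\\ \hline
\end{tabular}
\end{center}

Each $\Psi$ in the table is concave. So is any pairwise penalty after minimisation over global parameters, since an infimum of linear functionals is concave. The obstruction common to all of them is the following.

\begin{lemma}\label{lem:swap}
Consider a three-valued model $(p/2,P_1),(p/2,P_2),(q,P_3)$ with
\begin{equation}\label{eq:cond}
q\ge p,\qquad W_{13}=W_{23},\qquad W_{33}<W_{12}.
\end{equation}
Suppose that $\Psi$ is concave, or that the minimiser of (\ref{eq:ne}) is unique. Then any minimiser that is a transformation of $T$ takes the same value on the first two cells.
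\end{lemma}

The penalty records which distances occur, but not which cells produce them. Under (\ref{eq:cond}), it is cheaper to produce a distance by splitting the third cell at random than by separating the first two. Luo \cite{luo} observed that (C1) lets a similarity between classes exceed a similarity within a class. In (\ref{eq:cond}) this arises from averaging over response noise, even when $w$ is largest on the diagonal.

To check Example \ref{ex:reg}, let $w(y,y^*)=\exp\{-(y-y^*)^2/b^2\}$ and take $\{T=0\}$ as the third cell. Then $q>0.68$, and $W_{13}=W_{23}$ by symmetry. With $x=4/(b^2+4)\in(0,1)$,
\[
W_{12}=\frac{b\,e^{-x}}{(b^2+4)^{1/2}},\qquad W_{33}=\frac{b}{(b^2+36)^{1/2}},\qquad \frac{W_{12}^2}{W_{33}^2}=(1+8x)e^{-2x}>1,
\]
because $e^{2x}\le1+(e^2-1)x$. Classification gives an equally small example.

\begin{example}
Let $w(y,y^*)=\ind(y=y^*)$. Give probabilities $1/6,1/6,2/3$ to the conditional laws $(0.7,0.3,0)$, $(0.3,0.7,0)$ and $(0.25,0.25,0.5)$. The three classes are balanced. Moreover $W_{13}=W_{23}=0.25$ and $W_{33}=0.375<0.42=W_{12}$, so (\ref{eq:cond}) holds.
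\end{example}

No choice of similarity measure avoids such models.

\begin{theorem}\label{thm:ne}
Let $\pi$ have at least three values and let $w$ be any similarity measure. There is a model with response law $\pi$ and at most three values, depending only on $(\pi,w)$, at which the following hold for every $a$ and every $d\ge1$.
\begin{itemize}
\item[(i)] If $\Psi$ is concave, then (\ref{eq:ne}) is not effective.
\item[(ii)] If $\Psi$ is arbitrary, then (\ref{eq:ne}) cannot both be effective and have a unique minimiser.
\end{itemize}
\end{theorem}

Since $\pi$ is fixed first, $w$ may be centred, normalised or given an adaptive bandwidth using $\pi$. The other ingredients $a$, $\Psi$ and $d$ may even be chosen with knowledge of the model. Part (ii) covers hard constraints such as $E(r_{12}^2)=1$. The proof only rearranges points already used by a minimiser, so it also applies to embeddings in spheres, hyperbolic spaces or any other metric space.

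The information lost need not be small. Let $I(\cdot\,;\cdot)$ denote mutual information.

\begin{corollary}\label{cor:info}
Suppose that $\pi$ has no atoms and $w$ satisfies (C1). For every $\epsilon>0$ there is a three-valued model with response law $\pi$ and $I(X;Y)\ge(\log2)/3$ that has the following property. For every $a$, every $d$ and every concave $\Psi$, each minimiser $U$ of (\ref{eq:ne}) either is not a transformation of $T$ or satisfies $I(U;Y)\le\epsilon$.
\end{corollary}

\section{Losses on at most three observations}\label{sec:three}

A \emph{loss of order $m$} is a function $L$ of the responses and mutual distances of $m$ observations, and its criterion is $E(L)$. Examples of order three include the triplet loss \cite{facenet} and its variants. We symmetrise $L$ over the observations, which leaves $E(L)$ unchanged. Losses of order two are special cases of those of order three.

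Throughout this section we fix an arbitrary $R\in(0,\infty)$ and minimise subject to $r_{12}\le R$ almost surely. If an unrestricted criterion is effective on a family of models and its minimisers there have diameter at most $R$, then the restricted criterion is also effective on that family. The lower bounds therefore cover such unrestricted criteria as well.

We need one regularity condition, on a vector $v_r$ that describes the loss at small distances.

\medskip\noindent
(R) Either $v_r=0$ for some $r\in(0,R]$, or $v_r/\|v_r\|$ converges as $r\downarrow0$.
\medskip

\noindent
This only excludes oscillation at zero. It holds whenever $v_r$ is given by a finite formula in arithmetic operations, real powers, $\exp$, $\log$ and maxima. Indeed, such functions are definable in an o-minimal structure \cite{wilkie}, so each coordinate of $v_r/\|v_r\|$ is monotone near zero \cite[Chapter 3]{vdd}. No convexity or differentiability is assumed.

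We first keep the attraction in (\ref{eq:ne}) and let the penalty see triangles:
\begin{equation}\label{eq:tri}
J(U)=E\{w_{12}\,a(r_{12})\}+E\{b(r_{12},r_{13},r_{23})\}.
\end{equation}
Here $a$ and $b$ are continuous, $a(0)=0<a(r)$ for $r>0$, and $b$ is symmetric with $b(0,0,0)=0$. All of $w$, $a$ and $b$ may depend on $\pi$.

\begin{theorem}\label{thm:tri}
Let $\pi$ have at least three values, let $d\ge1$, and let $v_r=(a(r),b(0,r,r))$ satisfy (R). Suppose that (\ref{eq:tri}), subject to $r_{12}\le R$, is effective at every model with response law $\pi$ and at most two values.
\begin{itemize}
\item[(i)] Every nonzero $h\in\Hs$ satisfies $W(h,\pi)=0$ and $W(h,h)>0$.
\item[(ii)] For each $h\in\Hs$ with $0<\|h\|_\infty\le1/4$ there is $\delta_0>0$ with the following property. In every model $\Ms(h,g)$ with $W(g,h)=0$ and $0<W(g,g)<\delta_0$, each minimiser that is a transformation of $T$ takes the same value on the first two cells.
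\end{itemize}
In particular, (\ref{eq:tri}) is ineffective at some three-valued model with response law $\pi$.
\end{theorem}

Part (i) says that $w-w^c$ is constant and that (C1) holds for bounded $\eta$. Thus the centring and the positivity adopted in \cite{luo} are forced already by two-valued models. Part (ii) says that, even with them, a second signal below a positive threshold is erased unless the embedding retains noise.

Next we let the responses enter the loss in any way.

\begin{theorem}\label{thm:gen}
The following hold for minimisation subject to $r_{12}\le R$.
\begin{itemize}
\item[(i)] Let $Y\in\{0,1\}$ and $d\ge1$. Let $L(r_{12},r_{13},r_{23};y)$, $y\in\{0,1\}^3$, be a continuous loss that does not depend on $\pi$. Suppose that $v_r=L(0,r,r;\cdot)-L(0,0,0;\cdot)$ satisfies (R). Then $E(L)$ is ineffective at some model with at most two values.
\item[(ii)] Let $\pi$ be supported on $K\ge3$ classes and let $d\ge2$. Let $L(r_{12};y_1,y_2)$ be a continuous loss, possibly depending on $\pi$. Suppose that $v_r=L(r;\cdot)-L(0;\cdot)$ satisfies (R). Then, at some model with response law $\pi$ and at most three values, $E(L)$ is ineffective or its minimiser is not unique.
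\end{itemize}
\end{theorem}

Part (i) applies to any larger response space by restricting the loss to two of its points.

\section{Connection with supervised Laplacian embedding}\label{sec:four}

The identity $2(U_1-U_2)\trans(U_3-U_4)=r_{14}^2+r_{23}^2-r_{13}^2-r_{24}^2$ shows that
\begin{equation}\label{eq:four}
J_4(U)=\tfrac14E\big[\{(U_1-U_2)\trans(U_3-U_4)-(w_{13}-w_{14}-w_{23}+w_{24})\}^2\big]
\end{equation}
comes from a loss of order four. This loss is polynomial in the distances and does not involve $\pi$.

Let $M$ be the operator on $L_2(X)$ with kernel $E\{w^c(Y_1,Y_2)\mid X_1,X_2\}$. Under (C1) it is a positive semi-definite Hilbert--Schmidt operator. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$ and its orthonormal eigenfunctions by $\phi_j$. The objective in (\ref{eq:sle}) is $-2$ times the sum of the quadratic forms of $M$ at the coordinates of $U$. Hence (\ref{eq:sle}) selects $d$ leading eigenfunctions.

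\begin{theorem}\label{thm:four}
\begin{itemize}
\item[(i)] Under (C1), the square-integrable minimisers of $J_4$ are, up to isometry and the choice of eigenfunctions, $(\lambda_j^{1/2}\phi_j(X))_{j\le d}$. They are transformations of $T$ and have diameter at most $4(\sup|w|)^{1/2}$. If $M$ has rank at most $d$, then $J_4$ is effective and its minimiser is unique. This holds whenever $T$ or $Y$ takes at most $d+1$ values.
\item[(ii)] Let $Y\in\{0,1\}$ have mean $\mu$. For every $d\ge1$, the criterion
\[
J_2(U)=E\{(Y_1-\mu)(Y_2-\mu)\,r_{12}^2+r_{12}^4\}
\]
is effective at every model with this response law. Its minimisers have diameter at most $2$.
\end{itemize}
\end{theorem}

The spectral calculation in part (i) is that of classical scaling \cite{torgerson} and of the spectral contrastive loss \cite{haochen}, and the sufficiency argument follows \cite{lee,luo}. We include it to show that the lower bounds are sharp. For $K\ge2$ classes and $d\ge K-1$, take $w$ to be a small positive multiple of $\ind(y=y^*)$. Then $J_4$ is effective at every model, within any prescribed diameter. With Theorem \ref{thm:gen}(i), this shows that the least order of an effective loss, among continuous non-oscillating losses fixed in advance and under the diameter bound, is exactly four. Part (ii) shows that three response values are needed in Theorems \ref{thm:ne} and \ref{thm:tri}, and that tuning to $\pi$ cannot be allowed in Theorem \ref{thm:gen}(i).

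Up to a constant, $J_4(U)$ equals $E\{w^c(Y_1,Y_2)r_{12}^2\}+\|\var(U)\|_F^2$. For bounded $U$, expanding the moments gives
\[
\|\var(U)\|_F^2=\{E(r_{12}^2)/2\}^2-\tfrac43E\{\mathrm{area}(U_1,U_2,U_3)^2\}.
\]
So a convex function of a pair average and a triangle penalty succeed together, although Theorems \ref{thm:ne}(ii) and \ref{thm:tri} rule out each kind separately.

Our bounds do not cover losses that use a distinguished origin, such as that of \cite{haochen}. We also leave open whether, for $K\ge3$, a triplet loss can be effective if it depends arbitrarily both on the three responses and on $\pi$.

\section{Further examples for SNE and t-SNE}\label{sec:sne}

The model in Theorem \ref{thm:ne} has a discrete $T$ and satisfies an exact equality, because it must defeat all criteria at once. For particular methods these features can be removed.

\begin{theorem}\label{thm:sne}
Let $w\ge0$, $E(w_{12})=1$ and $d\ge2$, and minimise over square-integrable $U$.
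\begin{itemize}
\item[(i)] In any two-valued model with $W_{12}<1$ and $W_{11}\ne W_{22}$, no transformation of $T$ minimises the t-SNE or the symmetric SNE criterion.
\item[(ii)] Let $Y\in\{0,1\}$ and let $w$ satisfy (C1). Suppose that $T=E(Y\mid X)$ has no atoms, and that some function of $X$ is a fair coin independent of $T$. Then no transformation of $T$ minimises the symmetric SNE criterion.
\end{itemize}
\end{theorem}

For balanced classes and the normalised indicator similarity, part (i) covers every two-valued model whose cells have unequal probabilities. Part (ii) covers every logistic regression with a nonzero slope and at least two independent normal predictors.

\appendix
\section*{Supplementary Material}

\subsection*{Proof of Lemma \ref{lem:swap}}

Let a minimiser $U$ equal $u_i$ on cell $i$. Put $s=\|u_1-u_2\|$ and $r_i=\|u_i-u_3\|$ for $i=1,2$, and suppose that $s>0$. Define three competitors. Let $V$ equal $u_3$ on the first two cells, and equal $u_1$ and $u_2$ on the two halves of the third cell. For $i=1,2$, let $V_i$ equal $u_i$ on the first two cells and $u_3$ on the third. The masses that their distance laws assign to $s,r_1,r_2$ are as follows, the remainder being at zero:
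\[
\begin{array}{c|ccc}
 & s & r_1 & r_2\\ \hline
U & p^2/2 & pq & pq\\
V & q^2/2 & pq & pq\\
V_1 & 0 & 2pq & 0\\
V_2 & 0 & 0 & 2pq
\end{array}
\]
With $\theta=p^2/q^2\in(0,1]$, we obtain
\[
\Lambda_U=\theta\Lambda_V+\tfrac12(1-\theta)(\Lambda_{V_1}+\Lambda_{V_2}).
\]
In the attraction term, every entry of the last two columns has mean similarity $W_{13}=W_{23}$. The entry in the first column has mean similarity $W_{12}$ for $U$ and $W_{33}$ for $V$. If $\Psi$ is concave, it follows that
\[
\theta J(V)+\tfrac12(1-\theta)\{J(V_1)+J(V_2)\}\le J(U)-\tfrac12p^2(W_{12}-W_{33})\,a(s)<J(U),
\]
where terms of weight zero are omitted. This contradicts minimality.

Now let $\Psi$ be arbitrary and the minimiser unique. Exchanging $u_1$ and $u_2$ changes neither term of $J$, so uniqueness gives $r_1=r_2$. Modify $V$ by splitting the third cell in proportions $x$ and $1-x$, where $2q^2x(1-x)=p^2/2$. Such an $x$ exists because $q\ge p$. Then $\Lambda_V=\Lambda_U$, while the attraction falls by $p^2(W_{12}-W_{33})a(s)/2$. This is again a contradiction. \qed

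\subsection*{Proof of Theorem \ref{thm:ne}}

Suppose first that some $h\in\Hs$ has $W(h,\pi)\ne0$ or $W(h,h)>0$. Replace $h$ by a sufficiently small multiple of suitable sign. Then $\|h\|_\infty\le1/4$, and $P=\pi+2h$ and $Q=\pi-h$ satisfy
\begin{equation}\label{eq:gap}
W(P,P)-W(Q,Q)=6W(h,\pi)+3W(h,h)>0 .
\end{equation}
As $\dim\Hs\ge2$, there is a nonzero $g\in\Hs$ with $W(g,Q)=0$. In $\Ms(h,g)$ we have $W_{13}=W_{23}$, $W_{12}=W(P,P)-W(g,g)$ and $W_{33}=W(Q,Q)$. After scaling $g$ down, the three measures are distinct probability laws and (\ref{eq:cond}) holds. Lemma \ref{lem:swap} gives both claims.

Otherwise, $W(h,\pi)=0$ and $W(h,h)\le0$ for all $h\in\Hs$. Take the model $(1/2,\pi+h),(1/2,\pi-h)$ with a small $h\ne0$. If $J$ were effective, a minimiser $U$ would take two values at a distance $r>0$, with attraction $\{W(\pi,\pi)-W(h,h)\}a(r)/2$. Let $V$ take each of these values on half of each cell. Then $\Lambda_V=\Lambda_U$, and the attraction of $V$ is $W(\pi,\pi)a(r)/2$, which is no larger. Thus $V$ is a minimiser that is not a transformation of $T$. This is a contradiction for any $\Psi$. \qed

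\subsection*{Proof of Corollary \ref{cor:info}}

By (C1), we can choose an arbitrarily small $h$ satisfying (\ref{eq:gap}). Choose it so that $\|h\|_\infty\le1/4$ and the model $(1/3,P),(2/3,Q)$ has mutual information at most $\epsilon$. Let $e_1,e_2,\ldots$ be the eigenfunctions with nonzero eigenvalues of the Hilbert--Schmidt operator with kernel $w$ on $L_2(P)$.

Lyapunov's convexity theorem states that a finite-dimensional vector measure without atoms has convex range. Hence some set carries exactly half of the $P$-integral of each of finitely many given functions. There is therefore a function $\zeta_n$ with values $\pm1$ that is orthogonal in $L_2(P)$ to $1$, to $\int w(\cdot,y)Q(dy)$ and to all $e_j$ with $j\le n$.

Put $g_n=\zeta_nP$. Then $g_n\in\Hs$, $W(g_n,Q)=0$ and $W(g_n,g_n)\to0$. The laws $P\pm g_n$ are mutually singular, and differ from $Q$ because $Q$ is equivalent to $\pi$. For large $n$, the model $\Ms(h,g_n)$ satisfies (\ref{eq:cond}). Given that $T\ne3$, the response determines $T$, so $I(X;Y)\ge(\log2)/3$. By Lemma \ref{lem:swap}, a minimiser that is a transformation of $T$ is a function of $\ind(T=3)$. Its mutual information with $Y$ is thus at most $\epsilon$. \qed

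\subsection*{Proof of Theorem \ref{thm:tri}}

Subtract $c=W(\pi,\pi)$ from $w$ and add $c\{a(r_{12})+a(r_{13})+a(r_{23})\}/3$ to $b$. This preserves $J$, the hypotheses and the conclusions, so assume that $W(\pi,\pi)=0$. Put $f(r)=3b(0,r,r)$.

If $U$ assigns two points at distance $r$ to sets with probabilities $p,q$ and response laws $P,Q$, then
\begin{equation}\label{eq:two}
J(U)=pq\{f(r)+2W(P,Q)a(r)\},
\end{equation}
whereas a constant has $J=0$. Effectiveness under independence therefore gives $f>0$ on $(0,R]$.

Now take the model $(1/3,\pi+2th),(2/3,\pi-th)$, with $h\ne0$ and a small $t\ne0$ of either sign. By effectiveness and (\ref{eq:two}), some $r\in(0,R]$ satisfies
\[
0<f(r)/a(r)\le-2tW(h,\pi)+4t^2W(h,h).
\]
This proves (i), and shows that $\inf f/a=0$. The ratio $f/a$ is positive and continuous on $(0,R]$, and by (R) it has an extended real limit at zero. Consequently
\begin{equation}\label{eq:small}
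f(r)/a(r)\to0\quad\mbox{as } r\downarrow0 .
\end{equation}

For (ii), fix $h$ and put $\sigma^2=2W(h,h)>0$. For $p\in\{1/3,1/2\}$ and $q=1-p$, define the probability laws
\[
P=\pi+(2q/p)^{1/2}h,\qquad Q=\pi-(2p/q)^{1/2}h .
\]
Then $pP+qQ=\pi$, $W(P,Q)=-\sigma^2$ and $W(P,P)=\sigma^2q/p$. Consider the cells $(p/2,P+g)$, $(p/2,P-g)$, $(q,Q)$, where $W(g,h)=0$, and put $\delta=W(g,g)$. For $p=1/3$ this is $\Ms(h,g)$. For $g=0$ it is a two-valued model whose first cell has been halved.

Assign a point to each cell, and let $\Delta=(s,r_1,r_2)$ be the distances defined in the proof of Lemma \ref{lem:swap}. The feasible $\Delta$ form a compact set. For three points with probabilities $p_1,p_2,p_3$ and distances $d_{ij}$, the penalty is
\[
\sum_{i<j}p_ip_j(p_i+p_j)f(d_{ij})+6p_1p_2p_3\,b(\Delta)=\sum_{i<j}p_ip_jf(d_{ij})+p_1p_2p_3\,\beta(\Delta),
\]
where $\beta(\Delta)=6b(\Delta)-f(s)-f(r_1)-f(r_2)$. With $F=f-2\sigma^2a$, we obtain
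\[
J=\frac{pq}2\{F(r_1)+F(r_2)\}+\frac{p^2}4\Big\{f(s)+2\Big(\frac{\sigma^2q}p-\delta\Big)a(s)\Big\}+\frac{p^2q}4\beta(\Delta).
\]
The least value with $s=0$ is $pqF_*$, where $F_*=\min_{[0,R]}F$. Define
\[
G_{p,\delta}(\Delta)=\frac{4(J-pqF_*)}{p^2q}=\frac{2D(\Delta)}p+\frac{f(s)-2\delta a(s)}q+\beta(\Delta),
\]
where $D(\Delta)=F(r_1)+F(r_2)-2F_*+\sigma^2a(s)\ge\sigma^2a(s)$. Neither $D$ nor $\beta$ depends on $p$. Effectiveness at the two-valued models gives
\begin{equation}\label{eq:pos}
G_{p,0}(\Delta)>0\quad\mbox{whenever } s>0,\ p\in\{1/3,1/2\}.
\end{equation}

If (ii) fails, there are $\delta_n\to0$ and $\Delta_n$ with $s_n>0$ and $G_{1/3,\delta_n}(\Delta_n)\le0$. Every limit point $\Delta$ has $G_{1/3,0}(\Delta)\le0$, so $s_n\to0$ by (\ref{eq:pos}). We now evaluate the same triangle at the other value of $p$, which cancels $\beta$. By (\ref{eq:pos}),
\begin{align*}
0>G_{1/3,\delta_n}(\Delta_n)-G_{1/2,0}(\Delta_n)&=2D(\Delta_n)-\tfrac12f(s_n)-3\delta_na(s_n)\\
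&\ge a(s_n)\Big\{2\sigma^2-\frac{f(s_n)}{2a(s_n)}-3\delta_n\Big\}.
\end{align*}
The last expression is positive for large $n$ by (\ref{eq:small}), a contradiction.

Finally, $\dim\Hs\ge2$ provides arbitrarily small nonzero $g$ with $W(g,h)=0$. For these, $W(g,g)>0$ by (i), and $\Ms(h,g)$ is three-valued. \qed

\subsection*{Proof of Theorem \ref{thm:gen}}

(i) Extend $v_r$ to $[0,1]^3$ so that it is affine in each argument. It is symmetric in the first two arguments. Assign two points at distance $r$ to sets with probabilities $2/3$ and $1/3$, on which $Y$ has means $t$ and $t'$. The criterion exceeds that of a constant by
\begin{equation}\label{eq:excess}
\tfrac29\{2v_r(t,t,t')+v_r(t',t',t)\}.
\end{equation}
We may assume effectiveness at all independence models. Then $v_r(t,t,t)>0$ for $t\in(0,1)$ and $r\in(0,R]$. By (R), $\bar v_r=v_r/\|v_r\|$ extends continuously to $[0,R]$, with $\bar v_0\ne0$. Write
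\[
\bar v_r(t,t,t')=\gamma_r(t)+(t'-t)\kappa_r(t),
\]
so that $\gamma_r(t)>0$ for $r>0$ and $t\in(0,1)$. The sign of (\ref{eq:excess}) is that of
\[
S_r=2\gamma_r(t)+\gamma_r(t')+(t'-t)\{2\kappa_r(t)-\kappa_r(t')\}.
\]
A symmetric bi-affine function that vanishes on the diagonal is zero. Hence we can fix $t\in(0,1)$ with $(\gamma_0(t),\kappa_0(t))\ne(0,0)$.

If $\gamma_0(t)>0$, then $\min_{r\in[0,R]}\gamma_r(t)>0$. Thus $S_r>0$ for all $r$ once $t'$ is close to $t$.

Otherwise $\gamma_0(t)=0$ and $\kappa_0(t)\ne0$. Give $t'-t$ the sign of $\kappa_0(t)$. There is $r_0>0$ such that all three terms of $S_r$ are positive for $0<r\le r_0$ and all such $t'$ close to $t$. On $[r_0,R]$, the first term is bounded away from zero, the second is positive, and the third is uniformly $O(|t'-t|)$.

In both cases some $t'\ne t$ has $S_r>0$ for every $r\in(0,R]$. In the corresponding two-valued model, a constant is strictly better than every invertible transformation of $T$.

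\medskip
(ii) Suppose that the criterion is effective, with a unique minimiser, at all the models in question. Regard $v_r$ as a symmetric bilinear form on $\real^K$. Independence gives $v_r(\pi,\pi)>0$ for $r>0$, so $v_r/\|v_r\|$ has a nonzero limit $\bar v$ at zero. Choose a law $P\ne\pi$ near $\pi$ with $\bar v(P,P)\ne0$, and put $Q=2\pi-P$.

The model $(1/2,P),(1/2,Q)$ has an optimal distance $r_*>0$. Send the halves of its first cell to the base vertices of an isosceles triangle with legs $r_*$ and base $s\in(0,r_*]$, and its second cell to the apex. The criterion changes by $v_s(P,P)/8$, which must be positive. Hence $\bar v(P,P)>0$.

Let $g$ range over a small disc about zero in a two-dimensional subspace of $\Hs$. Consider the cells $(1/4,P+g),(1/4,P-g),(1/2,Q)$. Their optimal distances $(s,r_1,r_2)(g)$ are unique, so by compactness they are continuous in $g$. They satisfy $s(0)=0$, $s(g)>0$ for $g\ne0$, and $r_1(-g)=r_2(g)$. By the intermediate value theorem, every small circle about zero contains a $g$ with $r_1(g)=r_2(g)$. For this $g$, moving the second point onto the first changes the criterion by $-v_{s(g)}(P+g,P-g)/8$. This is negative when the circle is small, because $s(g)\to0$ and $\bar v(P,P)>0$. This contradicts minimality. \qed

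\subsection*{Proof of Theorem \ref{thm:four}}

(i) Centre $U$ and put $\xi_{ij}=U_i\trans U_j-w^c(Y_i,Y_j)$. The expression in braces in (\ref{eq:four}) equals $\xi_{13}-\xi_{14}-\xi_{23}+\xi_{24}$. Each $\xi_{ij}$ has conditional mean zero given either observation, so these four terms are uncorrelated. Hence
\[
J_4(U)=E(\xi_{12}^2)=E[\{U_1\trans U_2-M(X_1,X_2)\}^2]+\mbox{constant}.
\]
The best approximations of $M$ of rank at most $d$ in Hilbert--Schmidt norm are its leading spectral truncations. These are positive semi-definite and annihilate constants, so they have the form $U_1\trans U_2$ with $U$ centred. This identifies the minimisers, and gives uniqueness when the rank of $M$ is at most $d$. The kernel of $M$ depends on its arguments only through $T$, and therefore so does each $\phi_j$ with $\lambda_j>0$.

At a minimiser, $M(X_1,X_2)-U_1\trans U_2$ is a positive semi-definite kernel. Testing it on the indicator of an event $B\in\sigma(X)$ gives $\|E(U\mid B)\|^2\le4\sup|w|$. Taking for $B$ the event that $U$ lies in a small ball yields $\|U\|^2\le4\sup|w|$, and hence the bound on the diameter.

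Suppose that $M$ has rank at most $d$. Let $\psi\in L_2(X)$ satisfy $E(\psi\mid U)=0$, and put $\eta(Y)=E(\psi\mid Y)$. Then $E\{\eta(Y_1)\eta(Y_2)w_{12}\}=\langle\psi,M\psi\rangle=0$, so $\eta=0$ by (C1). For each bounded $v$, the variable $E\{v(Y)\mid X\}$ is thus orthogonal to all such $\psi$, and is a function of $U$. So $U$ is sufficient, and minimality of $T$ gives $\sigma(U)=\sigma(T)$. Finally, $M$ factors through the centred functions of $T$ and also through those of $Y$, which gives the last assertion.

\medskip
(ii) Take $T=E(Y\mid X)$. A finite value of $J_2$ requires $U\in L_4$. Centre $U$ and put $m=E\{(T-\mu)U\}$. Then $J_2=E(r_{12}^4)-2\|m\|^2$, with $E(r_{12}^4)\ge E\|U\|^4$ and $\|m\|^2\le E\|U\|^2/4$. Thus $J_2$ is coercive and weakly lower semicontinuous on the centred elements of $L_4$, and a minimiser exists.

With $\Gamma(u)=E\|u-U\|^4$, the first-order condition is
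\[
\nabla\Gamma(U)=2(T-\mu)m .
\]
Since $\Gamma$ is strictly convex, $U$ is a function of $T$. If $T$ is not constant, a small multiple of $T-\mu$ in one coordinate makes $J_2$ negative. Then $m\ne0$ at a minimiser, and $T$ is a function of $U$.

Lastly, $J_2\le0$ implies $E\|U\|^4\le1/4$ and $\|m\|^2\le1/8$. Convexity gives
\[
\|U\|^4\le\Gamma(U)\le\Gamma(0)+U\trans\nabla\Gamma(U)\le1/4+\|U\|/\sqrt2,
\]
so $\|U\|<1$. \qed

\subsection*{Proof of Theorem \ref{thm:sne}}

Both criteria have the form $-E\{w_{12}\log k(r_{12})\}+\log Z$, where $Z=E\{k(r_{12})\}$ and $k(r)$ is $1/(1+r^2)$ or $e^{-r^2}$.

(i) Let the cells have probabilities $p$ and $q$. Suppose that a minimiser sends them to two points at distance $r$, and put $x=k(r)\in(0,1]$. Then
\[
J=-2pqW_{12}\log x+\log(p^2+q^2+2pqx).
\]
The derivative at $x=1$ is positive, so $r>0$, and stationarity gives $x/Z=W_{12}$. Hence
\[
(p^2+q^2)/Z=1-2pqW_{12}=p^2W_{11}+q^2W_{22}.
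\]
One of $W_{11}$ and $W_{22}$, say $W_{11}$, is therefore less than $1/Z$. Send the halves of the first cell to points at distance $s$ from each other and $r$ from the second cell. The criterion changes by $p^2(W_{11}-1/Z)s^2/2+o(s^2)$, which is negative for small $s$.

\medskip
(ii) Put $S=T-E(T)$. Then
\[
E(w_{12}\mid X_1,X_2)=1+\beta(S_1+S_2)+\gamma S_1S_2
\]
for constants $\beta$ and $\gamma$, with $\gamma>0$ by (C1). Write $D=1+\beta S$ and $c=\gamma-\beta^2$. The criterion is
\[
J=2E(D\|U\|^2)-2\|E(DU)\|^2-2c\|E(SU)\|^2+\log Z .
\]
Suppose that $U=g(S)$ is a minimiser. Translate it so that $E(DU)=0$. Put $m=E(SU)$ and $\Phi(u)=E(e^{-\|u-U\|^2})/Z$. Bounded perturbations give the first-order condition
\begin{equation}\label{eq:foc}
S(\beta U-cm)=-U-\nabla\Phi(U)/2 .
\end{equation}

If $\beta=0$, then $c>0$ and $m\ne0$. Indeed, $m=0$ would give $J\ge0$ by Jensen's inequality, whereas a small multiple of $S$ in one coordinate gives $J<0$. So $\beta u-cm$ never vanishes when $\beta=0$. When $\beta\ne0$, it vanishes only at $u_0=cm/\beta$.

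We first show that $U$ lies on a line. Let $e$ be a unit vector orthogonal to $m$, and let $\rho$ be the reflection in $e^\perp$. Use the coin to choose between $U$ and $\rho U$. This preserves the first three terms of $J$. Since the Gaussian kernel has a positive Fourier transform, $Z$ is strictly convex in the law of $U$. Thus $Z$ would decrease unless this law is invariant under $\rho$, and so it is invariant.

Away from $u_0$, (\ref{eq:foc}) gives $S=\tau(U)$, where
\[
\tau(u)=-\{u+\nabla\Phi(u)/2\}\trans(\beta u-cm)/\|\beta u-cm\|^2
\]
satisfies $\tau\circ\rho=\tau$. For almost every $u\ne u_0$ under the law of $U$, we therefore have $\rho u=g\{\tau(\rho u)\}=g\{\tau(u)\}=u$. Also $\rho u_0=u_0$. Hence $e\trans U=0$ for every such $e$, and $U$ lies in the span of $m$.

As $d\ge2$, we can fix such an $e$. Add $\epsilon\,\xi\,\ind(S\in B)\,e$ to $U$, where $\xi=\pm1$ is the coin and $B$ is a Borel set. The right derivative of $J$ with respect to $\epsilon^2$ at zero is $2E[\ind(S\in B)\{D-\Phi(U)\}]$, and it must be nonnegative. Since $E(D)=E\{\Phi(U)\}=1$, it follows that
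\begin{equation}\label{eq:deg}
\Phi(U)=1+\beta S .
\end{equation}
Thus $S$ is a function of $U$, by (\ref{eq:deg}) if $\beta\ne0$ and by (\ref{eq:foc}) if $\beta=0$. In particular, $U$ has no atoms.

Now regard $U$ and $m$ as scalars on their line. There $\Phi$ is real analytic. By dominated convergence, $\Phi(u)$, $\Phi'(u)$ and $u\Phi(u)$ tend to zero at infinity.

If $\beta=0$, then (\ref{eq:deg}) gives $\Phi=1$ on an uncountable set and hence everywhere, which is impossible. If $\beta\ne0$, then (\ref{eq:foc}) and (\ref{eq:deg}) give
\[
u\Phi(u)-cm\{\Phi(u)-1\}/\beta=-\Phi'(u)/2
\]
on an uncountable set, and hence for all $u$. Letting $u\to\infty$ gives $cm=0$, so $\Phi(u)$ is proportional to $e^{-u^2}$. Taking Fourier transforms yields $U=0$, contrary to the absence of atoms. \qed

\begin{thebibliography}{99}\small
\bibitem{calder} J. Calder, Z. Huang, R. Murray and A. Pickarski. On the continuum limit of t-SNE for data visualization. arXiv:2604.12041, 2026.
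\bibitem{ee} M. \'A. Carreira-Perpi\~n\'an. The elastic embedding algorithm for dimensionality reduction. \emph{ICML}, 2010.
\bibitem{cm} S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner. Multi-observation elicitation. \emph{COLT}, 2017.
\bibitem{hadsell} R. Hadsell, S. Chopra and Y. LeCun. Dimensionality reduction by learning an invariant mapping. \emph{CVPR}, 2006.
\bibitem{haochen} J. Z. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}, 2021.
\bibitem{sne} G. Hinton and S. Roweis. Stochastic neighbor embedding. \emph{NIPS}, 2002.
\bibitem{lee} K.-Y. Lee, B. Li and F. Chiaromonte. A general theory for nonlinear sufficient dimension reduction: formulation and estimation. \emph{Ann. Statist.}, 41:221--249, 2013.
\bibitem{levi} E. Levi, T. Xiao, X. Wang and T. Darrell. Rethinking preventing class-collapsing in metric learning with margin-based losses. arXiv:2006.05162, 2020.
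\bibitem{lm} R. Li and E. Mossel. Some theoretical limitations of t-SNE. arXiv:2604.13295, 2026.
\bibitem{luo} W. Luo. Supervised Laplacian embedding: bridging dimensionality reduction and sufficient dimension reduction. arXiv:2611.39253, 2026.
\bibitem{umap} L. McInnes, J. Healy and J. Melville. UMAP: uniform manifold approximation and projection for dimension reduction. arXiv:1802.03426, 2018.
\bibitem{mp} R. Murray and A. Pickarski. On probabilistic embeddings in optimal dimension reduction. arXiv:2408.02433, 2024.
\bibitem{facenet} F. Schroff, D. Kalenichenko and J. Philbin. FaceNet: a unified embedding for face recognition and clustering. \emph{CVPR}, 2015.
\bibitem{torgerson} W. S. Torgerson. Multidimensional scaling: I. Theory and method. \emph{Psychometrika}, 17:401--419, 1952.
\bibitem{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
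\bibitem{tsne} L. van der Maaten and G. Hinton. Visualizing data using t-SNE. \emph{J. Mach. Learn. Res.}, 9:2579--2605, 2008.
\bibitem{wilkie} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9:1051--1094, 1996.
\end{thebibliography}

\end{document}
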